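# FINDING POINTS THAT SATISFY SUFFICIENT GLOBAL OPTIMALITY CONDITIONS FOR MIXED INTEGER WEAKLY CONCAVE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the difference of a quadratic function and a convex function over a mixed integer box, the convex function being given by an oracle. Some unknown point is promised to satisfy, with a positive margin, a sufficient global optimality condition that bounds the Hessian from below by a diagonal matrix formed coordinate by coordinate. For any fixed finite list of coordinate rules, a single inequality decides whether this point can be found with polynomially many queries or requires exponentially many. The condition of Wu, Quan and Bai is on the exponential side. A one-parameter strengthening of it has a sharp threshold at one half.

**Keywords.** Global optimality conditions, mixed integer programming, weakly concave programming, oracle complexity.

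**AMS (MOS) subject classification:** 90C11, 90C26, 90C60.

## 1 Introduction

This paper concerns the problem

$$(MIP)\qquad \min\ f(x)=\tfrac12x^TAx+d^Tx-g(x)\quad\text{s.t.}\quad x\in\mathcal F:=\mathcal F_1\times\dots\times\mathcal F_n,$$

where $n\ge2$, $A$ is symmetric and $g\in C^2(\mathbb R^n)$ is convex. The indices are partitioned into $L$ and $M$. We have $\mathcal F_i=[u_i,v_i]$ for $i\in L$ and $\mathcal F_i=\{u_i,u_i+1,\dots,v_i\}\subset\mathbb Z$ for $i\in M$, with $u_i<v_i$. Put $\bar{\mathcal F}:=\prod_i[u_i,v_i]$.

Sufficient global optimality conditions were obtained for binary quadratic problems in [4], for box constraints in [11], and for nonzero $g$ in [10]. Wu, Quan and Bai [15] treated $(MIP)$. Their condition $[SC1]$ requires

$$\nabla^2f(x)\succeq\operatorname{diag}(b_{\bar x})\qquad\forall x\in\bar{\mathcal F},$$

where the $i$th entry of $b_{\bar x}$ is computed from $\bar x_i$ and $\partial_if(\bar x)$. This tests a point that is already at hand. *If some point is known to pass the test, can it be found?*

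For binary quadratic problems the condition expresses exactness of the semidefinite relaxation [9], which recovers $\bar x$ when the inequality is strict. In general, $\bar x$ minimizes a convex function on $\bar{\mathcal F}$ that differs from $f$ by a separable quadratic. A known correction of this kind is the basis of the $\alpha$BB method [1]. Here, however, the correction depends on the unknown point.

Exponential lower bounds are known for nonconvex optimization [13] and for convex mixed integer optimization [3], but no such condition is promised there. Convexity hidden by a change of variables is studied in [5]. The ellipsoid method has been applied to strongly monotone variational inequalities [12] and, recently, under the Minty condition [2]. To our knowledge, the question above has not been considered for nonquadratic objectives.

We answer it for a general class of diagonal conditions, assuming a positive margin and oracle access to $g$. Sufficiency of such a condition bounds a certain difference quotient by the *mean* of two curvatures. We prove that efficient search is possible exactly when the quotient is bounded by their *minimum* (Corollary 3.1). In particular, $[SC1]$ requires $\Omega(e^{n/75})$ queries on every box. For continuous variables, the stronger condition $\nabla^2f\succeq\theta\operatorname{diag}(b_{\bar x})$ is polynomial for $0\le\theta\le1/2$ and exponential for $1/2<\theta\le1$. The same threshold holds with integer variables, relative to given upper bounds on $b_{\bar x}$. Unless $NP=RP$, hardness persists when a program for $g$ is supplied.

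Section 2 introduces the tractability condition and proves its necessity. Section 3 proves its sufficiency and derives the threshold.

## 2 Necessary tractability condition for (MIP)

We begin with notation. The Euclidean norm is $\|\cdot\|$, and $1_S$ is the indicator vector of a set $S$. A triple $(t,\gamma,h)\in\mathcal F_i\times\mathbb R^2$ is called *valid* if

$$\gamma(s-t)+\tfrac h2(s-t)^2\ge0\qquad\forall s\in\mathcal F_i.\tag{2.1}$$

Let $b_i(t,\gamma)$ be the least such $h$, when one exists. Explicitly,

$$b_i(t,\gamma)=\begin{cases}-2|\gamma|/(v_i-u_i),&\text{if }t=u_i,\ \gamma\ge0,\text{ or }t=v_i,\ \gamma\le0,\\ 2|\gamma|,&\text{in all other cases with }i\in M,\\ 0,&\text{if }i\in L,\ u_i<t<v_i,\ \gamma=0.\end{cases}$$

The vector $b_{\bar x}$ of [15] has entries $b_i(\bar x_i,\partial_if(\bar x))$. The sign requirement that $[SC1]$ imposes for $i\in L$ says precisely that these numbers exist.

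A *rule* $\mathcal R_i$ is any set of valid triples containing one with $t=u_i$ and one with $t=v_i$. We say that $\bar x\in\mathcal F$ satisfies $[\mathcal R]$ with *margin* $\varepsilon$ if, for some $h\in\mathbb R^n$,

$$[\mathcal R]\qquad\begin{cases}(\bar x_i,\partial_if(\bar x),h_i)\in\mathcal R_i,& i=1,\dots,n,\\ \nabla^2f(x)\succeq\operatorname{diag}(h)+\varepsilon I,&\forall x\in\bar{\mathcal F}.\end{cases}$$

Taking all valid triples gives $[SC1]$. Taylor's formula and (2.1) yield

$$f(x)-f(\bar x)\ge\tfrac\varepsilon2\|x-\bar x\|^2\qquad\forall x\in\mathcal F,\tag{2.2}$$

so for $\varepsilon>0$ the point $\bar x$ is the unique global minimizer.

Let $(t,\gamma,h)$ and $(t',\gamma',h')$ be valid, with $D:=t'-t\ne0$. Adding (2.1) for the first at $s=t'$ and for the second at $s=t$ gives $(\gamma'-\gamma)/D\le(h+h')/2$. Our tractability condition is that all such pairs in $\mathcal R_i$ satisfy

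$$[TC]\qquad\frac{\gamma'-\gamma}{t'-t}\le\min\{h,h'\}.$$

A pair violating $[TC]$ has $h\neq h'$. We label it so that $h>h'$, and define its *type* $(\beta,\sigma)$ by

$$\beta:=(h-h')D^2>0,\qquad\sigma:=\frac{(\gamma'-\gamma)/D-h'}{h-h'}\in(0,\tfrac12].$$

An algorithm knows $A$, $d$, $\mathcal F$, the rules and $\varepsilon$. A *query* at any $x\in\mathbb R^n$ returns $g(x)$, $\nabla g(x)$ and $\nabla^2g(x)$.

**Theorem 2.1.** *Suppose that for each $i$ in a set $J$ of $k$ indices, $\mathcal R_i$ contains a violating pair $(t_i,\gamma_i,h_i)$, $(t_i',\gamma_i',h_i')$ of the same type $(\beta,\sigma)$. Put $D_i=t_i'-t_i$ for $i\in J$ and $D_i=1$ otherwise. Let $0<\tau<\sigma$ and $\varepsilon=\beta(\sigma-\tau)/\max_iD_i^2$.*

*Then there is a finite family of problems $(MIP)$ with common $A$ and $d$, each having a point $\bar x$ that satisfies $[\mathcal R]$ with margin $\varepsilon$, with the following property. For every randomized algorithm making at most $N$ queries, there is a problem in the family on which the output $x$ satisfies*

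$$|x_i-\bar x_i|<|D_i|/2\qquad\forall i\in J\tag{2.3}$$

*with probability at most $(N+1)e^{-\tau^2k/18}$.*

*Proof.* As in [13], we hide a local modification of a fixed function. The difficulty is that the modified function must satisfy $[\mathcal R]$ at the hidden point.

1°. For $S\subset J$, let

$$E_S:=\Big\{y\in\mathbb R^J:\ \sum_{i\notin S}y_i^2+2\sum_{i\in S}(1-y_i)^2\le2|S|\big(1-\tfrac{5\tau}{12}\big)^2\Big\}.$$

We construct $\Phi_S\in C^2(\mathbb R^J)$ that equals $\frac12\|y\|^2$ outside $E_S$ and satisfies

$$\nabla\Phi_S(1_S)=(\tau-1)1_S,\qquad-\operatorname{diag}(1_S)\preceq\nabla^2\Phi_S(y)\preceq\tfrac{73}\tau I\quad\forall y.\tag{2.4}$$

Take $\Phi_\emptyset=\frac12\|y\|^2$, and now let $S\ne\emptyset$.

Put $\delta=\tau/36$ and $C=1+1/\delta$. Define $W$ on $[0,\infty)$ by $W'(0)=0$ and a continuous second derivative. This derivative equals $C$ on $[0,\delta]$, $0$ on $[\delta+\delta/C,1+\delta]$ and $1$ on $[1+2\delta,\infty)$, and is linear on the two remaining intervals. Then

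$$W'(1+2\delta)=C\delta+\delta/2+\delta/2=1+2\delta.$$

We may therefore choose the additive constant so that $W(z)=z^2/2$ for $z\ge1+2\delta$.

Let $\langle y,z\rangle_S=y^Tz+\sum_{i\in S}y_iz_i$, with norm $\|\cdot\|_S$. Set

$$m=\tfrac\tau21_S,\qquad r=\|1_S-m\|_S=(1-\tfrac\tau2)\sqrt{2|S|},\qquad c=1_S+\delta(1_S-m),$$

$$\Phi_S(y):=\tfrac12\|y\|^2+r^2W\big(\|y-c\|_S/r\big)-\tfrac12\|y-c\|_S^2.$$

This function is $C^2$ because $W(z)=W(0)+Cz^2/2$ near $0$. Since $(1+3\delta)(1-\tau/2)\le1-5\tau/12$, any $y\notin E_S$ has $\|y-1_S\|_S>(1+3\delta)r$. Hence $\|y-c\|_S>(1+2\delta)r$ and $\Phi_S(y)=\frac12\|y\|^2$.

Let $P(y)=\sum_{i\in S}(\tau y_i-y_i^2/2)$. Up to a constant, $\frac12\|y\|^2-P(y)$ equals $\frac12\|y-m\|_S^2$. Thus

$$\psi(y):=\Phi_S(y)-P(y)=r^2W\big(\|y-c\|_S/r\big)+\langle c-m,y\rangle_S+\text{const}.$$

In a basis orthonormal for $\langle\cdot,\cdot\rangle_S$, the eigenvalues of the Hessian of $\psi$ have the form $W''(z)$ or $W'(z)/z$, and these lie in $[0,C]$. In the original coordinates this gives $0\preceq\nabla^2\psi\preceq2CI\preceq(73/\tau)I$.

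Since $\|1_S-c\|_S=\delta r$, the gradient of $\psi$ at $1_S$ with respect to $\langle\cdot,\cdot\rangle_S$ is

$$C(1_S-c)+(c-m)=(-C\delta+1+\delta)(1_S-m)=0.$$

Adding the derivatives of $P$ proves (2.4).

2°. Put $a=\tau/3$. Let $S$ contain each $i\in J$ independently with probability $a/(2-a)$. We claim that

$$\Pr(y\in E_S)\le e^{-\tau^2k/18}\qquad\forall y\in\mathbb R^J.\tag{2.5}$$

The event is $\sum_i\xi_i\le0$, where $\xi_i=y_i^2$ for $i\notin S$ and $\xi_i=2(1-y_i)^2-2(1-5\tau/12)^2$ for $i\in S$. Let $z_i=y_i-a$. Let $\zeta_i=2a$ for $i\notin S$ and $\zeta_i=-4(1-a)$ for $i\in S$. Because

$$2(1-a)^2-2(1-5\tau/12)^2=\tfrac\tau6\big(2-\tfrac{3\tau}4\big)\ge a^2,$$

in both cases $\xi_i\ge a^2+\zeta_iz_i+z_i^2$.

The variable $\zeta_i$ has mean zero and lies in an interval of length at most $4$. Hoeffding's lemma [8] gives $\mathbb E\,e^{-\zeta_iz_i/2}\le e^{z_i^2/2}$, so $\mathbb E\,e^{-\xi_i/2}\le e^{-a^2/2}$. Independence and Markov's inequality prove (2.5).

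3°. For $i\notin J$ choose any $(t_i,\gamma_i,h_i)\in\mathcal R_i$. With $y_i=(x_i-t_i)/D_i$ and $\eta=\beta(\sigma-\tau)$, define

$$f_S(x):=\sum_{i=1}^n\Big[\gamma_i(x_i-t_i)+\tfrac{h_i}2(x_i-t_i)^2\Big]+\tfrac\eta2\|y\|^2+\beta\Phi_S(y_J).$$

Let $\bar x_i=t_i'$ for $i\in S$ and $\bar x_i=t_i$ otherwise. By (2.4), $\partial_if_S(\bar x)=\gamma_i$ for $i\notin S$, while for $i\in S$,

$$\partial_if_S(\bar x)=\gamma_i+h_iD_i+\frac{\beta(\sigma-1)}{D_i}=\gamma_i+D_i\big(h_i'+\sigma(h_i-h_i')\big)=\gamma_i'.$$

Also $h_i-\beta/D_i^2=h_i'$ for $i\in J$. The lower bound in (2.4) now shows that $\bar x$ satisfies $[\mathcal R]$ with margin $\varepsilon$. Take $d=0$ and

$$A=\operatorname{diag}\big(h_i+(\eta+73\beta/\tau)/D_i^2\big).$$

The upper bound in (2.4) shows that $g_S=\frac12x^TAx-f_S$ is convex on $\mathbb R^n$.

4°. Fix the random choices of the algorithm and run it on $f_\emptyset$. Consider the $y_J$-coordinates of its queries and of its output, rounding the latter to a nearest point of $\{0,1\}^J$. If none of these at most $N+1$ points lies in the closed set $E_S$, then the run on $f_S$ is identical. In that case (2.3) fails, because $1_S\in E_S$.

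By (2.5), the success probability over $S$ is at most $(N+1)e^{-\tau^2k/18}$. Averaging over the choices of the algorithm gives one $S$ for which this bound holds. □

**Example 2.1.** Let $\mathcal F=\{0,1\}^n$. The triples $(0,0,0)$ and $(1,-\frac12,-1)$ form a violating pair of type $(1,\frac12)$. For $\tau=0.49$ and $S\ne\emptyset$, the function $f_S$ equals $0.505\|x\|^2$ outside $E_S$, so the origin appears to be optimal. The true minimizer is $1_S$, which satisfies $[SC1]$ with $b_{\bar x}=-1_S$ and margin $0.01$.

**Corollary 2.1.** *On every set $\mathcal F$, finding a point promised to satisfy $[SC1]$ with a positive margin, to the accuracy (2.3) and with probability $1/2$, takes at least $\frac12e^{n/75}-1$ queries. If $M=\emptyset$, this holds even for strongly concave $f$. If $L=\emptyset$, it holds even for strongly convex $f$ with condition number arbitrarily close to $1$.*

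*Proof.* For $i\in M$ take $t=u_i$, $t'=u_i+1$ and $h=1$. For $i\in L$ take $t=u_i$, $t'=v_i$ and $h=-1$. Let $0<\beta\le1$ and $h'=h-\beta/D^2$. For the triples $(t,-hD/2,h)$ and $(t',h'D/2,h')$, the left sides of (2.1) are $\frac h2(s-t)(s-t')$ and $\frac{h'}2(s-t)(s-t')$. Both triples are therefore valid, and their type is $(\beta,\frac12)$.

Apply Theorem 2.1 with $k=n$ and $\tau=0.49$. As $\beta\to0$, the Hessians tend uniformly to $\operatorname{diag}(h_i)$. □

The difficulty remains when the code for $g$ can be inspected.

**Corollary 2.2.** *Let all coordinates have the same fixed set and rule, containing a violating pair with rational entries. Suppose $g$ is given by a program that evaluates $g$, $\nabla g$ and $\nabla^2g$ at rational points, to any given number of digits, in polynomial time. There is a constant $\varepsilon>0$ such that, unless $NP=RP$, no randomized polynomial time algorithm achieves (2.3) in all coordinates, with probability $1/2$, under the promise of $[\mathcal R]$ with margin $\varepsilon$.*

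*Proof.* We use two known results.

- If a randomized polynomial time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then $NP=RP$ [14].
- Given $X\subset\mathbb F_q^2$, all polynomials of degree at most $\nu$ whose graphs contain more than $\sqrt{\nu|X|}$ points of $X$ can be listed in polynomial time [7].

Fix a rational $\tau\in(0,\sigma)$ and a formula in $\nu$ variables with exactly one satisfying assignment. Choose a prime $q=O(\nu)$ with $q>1275\nu/\tau^4$, and index $n=q^2$ coordinates by $\mathbb F_q^2$. Let $S$ be the graph of the polynomial whose coefficient vector is the satisfying assignment, so that $|S|=q$. We write a program for $f_S$ using only the formula.

Given $y$, let $X=\{i:y_i\ge\tau/5\}$. If $y\in E_S$, then

$$|X\setminus S|\,(\tau/5)^2\le2q,\qquad|S\setminus X|\,(1-\tau/5)^2\le q(1-5\tau/12)^2\le q(1-\tau/5)^4.$$

Hence $|X|\le51q/\tau^2$ and $|S\cap X|\ge\tau q/5>\sqrt{\nu|X|}$.

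The program lists the polynomials for $X$ and tests whether a coefficient vector is a satisfying assignment. If so, it has found $S$ and evaluates the explicit formula for $f_S$. If not, then $y\notin E_S$ and it evaluates $f_\emptyset$. An output satisfying (2.3) reveals $S$, and interpolation gives the assignment. □

## 3 Sufficient tractability condition for (MIP)

We now show that under $[TC]$ one separable correction of the gradient serves for every possible $\bar x$.

**Lemma 3.1.** *If $\mathcal R_i$ satisfies $[TC]$, there is a bounded function $\rho_i$ on $[u_i,v_i]$ such that*

$$\big(\gamma+h(s-t)-\rho_i(s)\big)(s-t)\ge0\qquad\forall(t,\gamma,h)\in\mathcal R_i,\ s\in[u_i,v_i].\tag{3.1}$$

*Proof.* Associate with each triple the line $\ell(s)=\gamma+h(s-t)$. For two triples with $t<t'$, condition $[TC]$ says that $\ell\ge\ell'$ at both $t$ and $t'$, hence on $[t,t']$.

Let $\ell_u$ and $\ell_v$ belong to triples at $u_i$ and $v_i$. Put $\rho_i(v_i)=\ell_v(v_i)$. For $s<v_i$, let $\rho_i(s)$ be the supremum of $\ell'(s)$ over the triples with $t'>s$. Then $\ell_v\le\rho_i\le\ell_u$. Moreover, $\ell(s)\le\rho_i(s)$ if $t>s$, and $\ell(s)\ge\rho_i(s)$ if $t<s$. □

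Write $\rho(x)=(\rho_1(x_1),\dots,\rho_n(x_n))^T$ and $\Delta=\|v-u\|$.

**Theorem 3.1.** *Let (3.1) hold for every $i$, and let some $\bar x$ satisfy $[\mathcal R]$ with margin $\varepsilon>0$. Suppose a number $G>0$ with $\|\nabla f\|+\|\rho\|\le G$ on $\bar{\mathcal F}$ is given. For $0<\omega<1$, a deterministic algorithm finds $\hat x\in\mathcal F$ with $\|\hat x-\bar x\|\le\omega$ using*

$$O\Big(n^2\log\frac{n(1+G/\varepsilon)(1+\Delta)}{\omega}\Big)$$

*values and gradients of $g$. The integer coordinates of $\hat x$ are exact.*

*Proof.* Let $V=\nabla f-\rho$. Integrate the Hessian bound along the segment from $\bar x$ to $x$, and apply (3.1) in each coordinate. This gives

$$V(x)^T(x-\bar x)\ge\varepsilon\|x-\bar x\|^2\qquad\forall x\in\bar{\mathcal F}.\tag{3.2}$$

This is a strong Minty inequality, and the rest is a standard use of the ellipsoid method [6] (compare [2], [12]).

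Start from an ellipsoid containing $\bar{\mathcal F}$, of volume at most $n^{n/2}\operatorname{vol}\bar{\mathcal F}$. At a centre $x\notin\bar{\mathcal F}$, cut with a violated bound. At a centre $x\in\bar{\mathcal F}$, keep $\{z:V(x)^T(z-x)\le0\}$. If $V(x)=0$, then $x=\bar x$ by (3.2) and we stop. Each step multiplies the volume by at most $e^{-1/(2n+2)}$.

Put

$$r=\min\Big\{\frac13,\frac{\varepsilon\omega^2}{2G}\Big\},\qquad\lambda=\min\Big\{1,\frac{\varepsilon r^2}{G\Delta}\Big\},\qquad Z=\bar x+\lambda(\bar{\mathcal F}-\bar x)\subset\bar{\mathcal F}.$$

If $x\in\bar{\mathcal F}$, $\|x-\bar x\|>r$ and $z\in Z$, then (3.2) gives $V(x)^T(z-x)\le G\lambda\Delta-\varepsilon r^2\le0$. So $Z$ is retained until some centre in $\bar{\mathcal F}$ is within $r$ of $\bar x$. Since $\operatorname{vol}Z=\lambda^n\operatorname{vol}\bar{\mathcal F}$, this happens within $1+2n(n+1)\ln(\sqrt n/\lambda)$ steps.

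Round the integer coordinates of all centres lying in $\bar{\mathcal F}$, and let $\hat x$ be the rounded point with least objective value. As $r<1/2$, one rounded point is within $r$ of $\bar x$. Therefore $f(\hat x)-f(\bar x)\le Gr\le\varepsilon\omega^2/2$, and (2.2) completes the proof. □

**Corollary 3.1.** (**Dichotomy**) *Fix a finite list of sets $\mathcal F_i$ with rules $\mathcal R_i$. Consider all problems whose coordinates are drawn from this list, in which some point satisfies $[\mathcal R]$ with margin $\varepsilon\in(0,1)$, and for which a bound $G_0\ge1$ on $\|\nabla f\|$ over $\bar{\mathcal F}$ is given.*

*If every rule in the list satisfies $[TC]$, this point can be found to accuracy $\omega\in(0,1)$ with $O(n^2\log(nG_0/(\varepsilon\omega)))$ queries. Otherwise, success with probability $1/2$ requires $2^{\Omega(n)}$ queries, even for suitable constants $\varepsilon,\omega$ and $G_0=O(\sqrt n)$.*

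*Proof.* For the first part use Lemma 3.1 and Theorem 3.1, noting that $\Delta$ and $\|\rho\|$ are $O(\sqrt n)$. For the second, apply Theorem 2.1 with the same violating pair in every coordinate. The margin is constant, the Hessians are bounded independently of $n$, and $\|\nabla f_S(\bar x)\|=O(\sqrt n)$. Hence $G_0=O(\sqrt n)$ is a valid bound. □

A rule with constant $h$ always satisfies $[TC]$, since the mean and the minimum then coincide. This covers the diagonal dominance condition $[SC3]$ and the eigenvalue condition $[SC5]$ of [15], when their curvature bounds are supplied and exceed the entries of $b_{\bar x}$ by $\varepsilon$.

We next interpolate between constant rules and $[SC1]$. Let $B\in\mathbb R^n$ be given, with $B_i=0$ for $i\in L$. For $0\le\theta\le1$, consider

$$[SC_\theta]\qquad\begin{cases}b_{\bar x}\text{ exists and }b_{\bar x}\le B,\\ \nabla^2f(x)\succeq\theta\operatorname{diag}(b_{\bar x})+(1-\theta)\operatorname{diag}(B)+\varepsilon I,\quad\forall x\in\bar{\mathcal F},\end{cases}$$

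where $\varepsilon>0$. Its rule consists of the triples $(t,\gamma,\theta b+(1-\theta)B_i)$ with $b=b_i(t,\gamma)\le B_i$. For continuous variables the bound $b\le B_i$ is automatic.

**Corollary 3.2.** *Let $\mathcal F$ and $B$ be as above. If $\theta\le1/2$, Theorem 3.1 applies to $[SC_\theta]$ with an explicit piecewise linear $\rho$. If $\theta>1/2$, Theorem 2.1 applies with $k=n$ and $\sigma=1-1/(2\theta)$.*

*Proof.* Given $s\in[u_i,v_i]$, let $[a,a']=[u_i,v_i]$ if $B_i\le0$. If $B_i>0$, let $[a,a']$ be a unit interval containing $s$ with endpoints in $\mathcal F_i$.

1°. Let $\theta\le1/2$, and put $\rho_i(s)=B_i\big(s-\frac{a+a'}2\big)$. Take a triple of the rule with $t<s$. Then $h\ge(b+B_i)/2$, and validity of $(t,\gamma,b)$ at $a'$ gives $\gamma\ge-b(a'-t)/2$. Using $b\le B_i$, we obtain

$$\gamma+h(s-t)\ge-\tfrac b2(a'-s)+\tfrac{B_i}2(s-t)\ge\rho_i(s)+\tfrac{B_i}2(a-t).$$

The last term is nonnegative, since $t\le a$ when $B_i>0$ and $t\ge a$ when $B_i\le0$. The case $t>s$ is symmetric, so (3.1) holds.

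2°. Let $\theta>1/2$. In each coordinate fix one such interval, and put $D=a'-a$ and $b'=B_i-\beta/(\theta D^2)$. Choose the common $\beta>0$ so small that $b'>0$ whenever $B_i>0$. The formula for $b_i$ shows that the rule contains

$$\big(a,\,-B_iD/2,\,B_i\big)\qquad\text{and}\qquad\big(a',\,b'D/2,\,\theta b'+(1-\theta)B_i\big).$$

Their difference quotient is $(B_i+b')/2$. They therefore form a violating pair of type $(\beta,1-1/(2\theta))$. □

**Example 3.1.** Consider

$$\min\ -3x_1^2+5x_1x_2+2x_2^2+11x_1-4x_2-\tfrac1{12}x_1^4\quad\text{s.t.}\quad x_1\in[0,1],\ x_2\in\{0,1,2\}.$$

At $\bar x=(0,1)^T$ we have $\nabla f(\bar x)=(16,0)^T$ and $b_{\bar x}=(-32,0)^T$. Conditions $[SC3]$ and $[SC5]$ fail in the second coordinate, where the Gershgorin bound $4-5$ and the least Hessian eigenvalue are both below $0$. With $B=(0,2)^T$, however,

$$\nabla^2f(x)-\tfrac12\operatorname{diag}(b_{\bar x}+B)=\begin{pmatrix}10-x_1^2&5\\5&3\end{pmatrix}\succeq\tfrac16I\qquad\forall x\in\bar{\mathcal F}.$$

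Thus $[SC_{1/2}]$ holds, and Theorem 3.1 finds $\bar x$ without knowledge of $b_{\bar x}$.

For binary problems, the exponential rate tends to zero as $\theta$ decreases to the threshold.

**Theorem 3.2.** *Let $\mathcal F=\{0,1\}^n$, fix $\theta\in(\frac12,1]$, and let some $\bar x$ satisfy $[SC_\theta]$ with $\varepsilon\le1$. Put $\varphi(x)=f(x)-\frac12\sum_iB_i(x_i^2-x_i)$. Let $\Lambda\ge1$ be a given bound for $\|A-\operatorname{diag}(B)\|$ and for $\|\nabla\varphi\|$ on $\bar{\mathcal F}$. Then $\bar x$ can be found with probability at least $1/2$ using $(2\theta)^n\operatorname{poly}(n,\Lambda,1/\varepsilon)$ queries.*

*Proof.* Let $\sigma=1-1/(2\theta)$ and $\rho_i(s)=B_i(s-\frac12)$, so that $V=\nabla\varphi$. The left side of (3.1) equals $\frac12(B_i-b)|s-t|(1-2\theta|s-t|)$. Hence (3.2) holds whenever each $x_i$ equals $\bar x_i$ or lies in $[\sigma,1-\sigma]$.

We fix the coordinates one at a time. Suppose those fixed so far are correct, and let $U\ne\emptyset$ index the others. Let $Q$ be the box in which the coordinates in $U$ range over $[\sigma,1-\sigma]$ and the rest keep their fixed values.

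For $x\in Q$, let $e_i=0$ if $V_i(x)>0$ and $e_i=1$ otherwise. Let $z\in Q$ have $|z_i-e_i|=\sigma$ for $i\in U$. If $V(x)^T(x-z)\ge\kappa:=\varepsilon\sigma^2$, replace $x$ by $x+\kappa(z-x)/(\Lambda n)$ and repeat. Since $\nabla^2\varphi\preceq\Lambda I$, each step lowers $\varphi$ by at least $\kappa^2/(2\Lambda n)$. The variation of $\varphi$ on $Q$ is at most $\Lambda\sqrt n$, so the process stops after polynomially many steps.

At the final point, (3.2) and $\|x-\bar x\|\ge\sigma$ give

$$0<V(x)^T(z-\bar x)=\sum_{i\in U}|V_i(x)|\big(\sigma-|e_i-\bar x_i|\big).$$

Choose $i\in U$ with probability proportional to $|V_i(x)|$, and fix it at $e_i$. This is correct with probability greater than $1-\sigma=1/(2\theta)$. (If all weights vanish, an earlier choice was wrong and the run is abandoned.)

A run thus succeeds with probability at least $(2\theta)^{-n}$. Perform $\lceil(2\theta)^n\rceil$ runs and keep the best point. □

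**Remark 3.1.** For binary problems with $\theta>1/2$ and $\sigma=1-1/(2\theta)$, our results place the base of the exponential between $e^{\sigma^2/18}$ and $2\theta$. We have not determined its exact value. Corollary 2.2 also leaves open the case in which $g$ is a polynomial of fixed degree.
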